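# Byzantine-resilient Neural Networks: A Constant Fraction of Faults in Every Layer at Polynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few misbehaving neurons can change the prediction of a neural network. The classical remedy masks $s$ faults per layer by keeping $2s+1$ copies of every neuron, so the fraction of a layer that may fail vanishes as the network gets wider. We show that a constant fraction can be tolerated at polynomial cost. Every threshold network of width $W$ and depth $L$ can be converted into a threshold network of width $O(s)+\mathrm{poly}(W)$ and depth $L\cdot\mathrm{polylog}(W)$ that makes the same prediction on every input, even when an omniscient adversary controls any $s$ neurons in every layer. The dependence on $s$ is optimal up to a constant factor. The input is supplied in a fixed linear code. With skip connections from the input and additional depth, no encoder is needed.

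## 1 Introduction

Neural networks are often described as robust because their representations are distributed. The attempt to turn this into a theorem goes back to von Neumann [vN56], who showed that redundancy masks a constant rate of *independent random* faults. Faults caused by localized damage or deliberate tampering are neither independent nor random. They are better modeled by *Byzantine* neurons, whose locations and outputs are chosen by an adversary [EG17].

Replication does poorly in this model. The adversary spends its whole budget on the copies of one neuron, so a replicated network of original width $W$ tolerates only an $O(1/W)$ fraction of faults. An error-correcting code protects stored data from a constant fraction of errors. Here, however, the data must also be computed on, and the decoder is itself made of faulty neurons. Gál and Szegedy [GS95] introduced the model in which an adversary corrupts a constant fraction of every layer, and treated symmetric functions. To our knowledge, the following question has remained open.

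> *Can every network be made to tolerate a constant fraction of Byzantine neurons in each layer, with only a polynomial increase in size?*

We answer it affirmatively for networks of threshold neurons. The guarantee is exact and deterministic, and assumes no margin or Lipschitz condition on the original network.

The main obstacle is that the adversary's budget is renewed at each layer. If a computation is split among separate gadgets of depth $D$, an adversary who holds a fraction $\alpha$ of each layer can destroy a fraction $\alpha D$ of them. Errors must therefore be removed every constant number of layers, including in the middle of decoding.

Our construction has three parts.

1. We compute on a Reed–Muller encoding of the state, and repair it by decoding sums over cosets. This withstands a fault rate of $1/\log^{1-\Omega(1)}W$.
2. We make many copies of this computation and pack each copy into cells of $O(\log W)$ bits. Neighboring copies have nearly the same packing, so a cell reads only $O(1)$ other cells. Over all copies the packing is pseudorandom, so breaking a constant fraction of the cells damages very little data.
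3. We evaluate each cell by a constant number of threshold layers acting on Hadamard codewords.

The last part costs width exponential in the cell size. This is why the first part must tolerate a rate above $1/\log W$, which ordinary interpolation along lines does not. The result is asymptotic: the tolerated fraction is a small absolute constant, and the polynomial has large degree.

**Related Work.** Fault tolerance by replication is studied in [PK95], and codes against random noise in [ZTM+22]. El Mhamdi and Guerraoui [EG17] bound the number of Byzantine neurons that a given network withstands. Raviv et al. [RJU+20] encode the input of a neuron, and show that one parity bit protects a binary neuron from one erasure. Codes have also been used to protect the linear operations in training [CWCP18, DBLG19].

For Boolean circuits, Pippenger [Pip85] restores values by majority votes over expanders. Spielman [Spi96] computes on polynomial codes under random faults. The adversarial problem has been revived in connection with PCPs [ABN24]. As far as we know, the strongest result for general circuits of bounded fan-in tolerates $N^{1-o(1)}$ faults in a layer of width $N$ [ABG+26], which is a vanishing fraction. Our constant fraction uses the large fan-in of neurons. For fan-in two we obtain $N/\mathrm{polylog}\,N$.

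Several of our ingredients are borrowed:

- low-degree extensions, hypercube routing and degree reduction [BGW88, BFLS91, Spi96];
- sums of polynomials over additive cosets, as in the univariate sumcheck [BCR+19];
- amplification by a sampler [ABN+92], followed by an inner code as in [Din07];
- the linearity test [BLR93, BCH+96] and the linear associative memory [Koh72].

The new elements are the coset repair procedure, the packing with constant fan-in, and the constant-depth module that accepts arbitrarily corrupted inputs.

## 2 Preliminaries

**Notation.** Logarithms are in base two, and $\mathrm{sign}(0)=1$. We write $\mu(S)$ for the density of $S$ in its finite ambient set. A *vote* returns a most frequent value among its arguments. The Hadamard codeword of $x\in\mathbb F_2^b$ is the function $\mathrm{Had}(x):a\mapsto(-1)^{\langle a,x\rangle}$ on $\mathbb F_2^b$. The distance between $y,y'\in[-1,1]^I$ is $\frac12\mathbb E_{i}|y(i)-y'(i)|$. Constants in $O(\cdot)$ are absolute.

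**Threshold Networks.** A network of width $N$ and depth $D$ has layers $0,\dots,D$, each with at most $N$ neurons. Layer 0 holds the input. Every other neuron outputs $\mathrm{sign}(\langle\mathbf w,\mathbf y\rangle-w_0)$, where $\mathbf y$ is the output of the previous layer. We always take the width $W$ of the original network to be at least 2.

**Adversarial Neuron Model.** The input $x\in\{0,1\}^n$ is presented as $\mathrm{Enc}(x)\in\{\pm1\}^N$. In every layer, including layer 0, the adversary picks up to $s$ neurons and replaces their outputs by arbitrary numbers in $[-1,1]$. It knows the network and the input, and has unlimited computing power. As in [EG17], the outputs are bounded because an unbounded output would control every neuron that reads it. The model includes arbitrary tampering with the incoming weights of the chosen neurons.

**Definition 1.** An encoder and a network *compute $f:\{0,1\}^n\to\{0,1\}$ and tolerate $s$ faults per layer* if, for every $x$ and every such adversary, each non-faulty neuron of the last layer outputs $(-1)^{f(x)}$.

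**Expanders and Samplers.** For $d\ge3$, the group $\mathrm{SL}_d(\mathbb F_2[X])$ has Kazhdan's property (T) [Kaz67, EJ10]. Its finite transitive actions therefore have a uniform spectral gap [Mar73]. Taking a power of a lazy symmetric generating set gives the following form.

**Fact 1.** *For $d\ge3$ and $\lambda>0$ there is a finite multiset $\Gamma\subset\mathrm{SL}_d(\mathbb F_2[X])$, closed under inverses, with this property. In every transitive action of the group on a finite set, averaging over $\Gamma$ has operator norm at most $\lambda$ on functions of mean zero.*

If $K=\mathbb F_2[\theta]$ is a finite field, then $X\mapsto\theta$ maps this group onto $\mathrm{SL}_d(K)$, since the latter is generated by elementary matrices. So Fact 1 applies to the actions on $K^d\setminus\{0\}$ and on $\mathrm{SL}_d(K)$ itself. We also use two standard second-moment bounds.

**Lemma 2.**

*(a) In the setting of Fact 1, let $S$ have density $p\le1/4$. The points with at least half of their $\Gamma$-neighbors in $S$ have density at most $16\lambda^2p$.*

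*(b) Let $X_1,\dots,X_t$ be uniform points of a finite set. Suppose each pair of them is uniform over all pairs, or over all distinct pairs. Let $B$ be an event with $\Pr[B]\le1/64$ such that $\beta(x)=\Pr[B\mid X_i=x]$ does not depend on $i$. Then $\mu\{x:\beta(x)>1/32\}\le2^{12}\Pr[B]/t$.*

## 3 Robust Networks via Coded Layers

This section states the results and describes the construction. All proofs are in the appendix.

**Redundancy Bound.** We begin with the usual minimum-distance argument, in the form used for gradient aggregation in [CWCP18].

**Proposition 3.** *Suppose that $f$ depends on all $n$ of its inputs and is computed while tolerating $s$ faults per layer. Then every input bit affects at least $2s+1$ coordinates of $\mathrm{Enc}$.*

Hence $N\ge2s+1$ for every scheme. A scheme that keeps each bit on its own neurons needs $N\ge(2s+1)n$. Our main theorem matches the first bound up to a constant factor, once $s$ is a large enough polynomial in $W$.

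**Theorem 4.** *There are absolute constants $\alpha>0$ and $C$ such that the following holds. Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a threshold network of width $W$ and depth $L$, and let $N\ge W^C$. Then some threshold network of width $N$ and depth $O(L\log^CW)$ computes $f$ and tolerates $\alpha N$ faults per layer. Its encoder depends only on $(n,W,N)$, and each coordinate of the encoder is a parity of input bits.*

**Remark 1.** Boolean circuits are a special case of threshold networks. The theorem therefore also covers fixed-point ReLU networks, and a complete finite-precision training run followed by a prediction. The new width is polynomial in the width of the circuit and does not depend on its depth.

**Polynomial Encoding.** We first give the computation a regular form. A *shift program* on $\mathbb F_2^\nu$ keeps a state $X:\mathbb F_2^\nu\to\{0,1\}$, which is initially $x$ padded with zeros. A step fixes $e\in\mathbb F_2^\nu$ and Boolean functions $g_v$, and sets
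$$X'(v)=g_v\big(X(v),X(v+e)\big).$$

**Lemma 5.** *There is an absolute constant $c$ such that, whenever $2^\nu\ge W^c$, some shift program on $\mathbb F_2^\nu$ with $L\cdot\mathrm{poly}(\nu)$ steps ends in the constant state $f(x)$.*

Let $h_0$ be a sufficiently large absolute constant. Let $h$ be the least power of two with $h\ge h_0$ and $h^{24}\ge\log W$. Put
$$\sigma=2^\ell=h^9,\qquad q=\sigma^3=h^{27},\qquad k=\sigma^2h^5=h^{23},\qquad b=k\log q .$$
Let $m$ be the least multiple of 3 with $h^m\ge W^c$. Then
$$3mh\le q/2,\qquad q^m=W^{O(1)},\qquad b=O(\log W).\tag{3.1}$$

Let $F=\mathbb F_q$, and let $H\subset F$ be an $\mathbb F_2$-subspace of size $h$. We run the shift program on $H^m$. A state is represented by its *extension*, the unique polynomial $P:F^m\to F$ of degree less than $h$ in each variable that agrees with the state on $H^m$.

Let $K$ be the field of degree $m/3$ over $F$, and identify $F^m$ with $K^3$ as $F$-vector spaces. A *position* is a pair
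$$\omega=(z,u)\in\Omega=K^3\times K^3,$$
which we think of as a point and a direction. Let $\Gamma_3$ be given by Fact 1 for $d=3$ and $\lambda=1/6$, and let $Q_0=\max(4,|\Gamma_3|)$.

**Definition 2.** An *array of thickness $r$* has $r$ entries from $F$ at every position, where $r\le\sigma$ is a power of two. An *array circuit* is a sequence of layers, each with at most two arrays. Every array beyond layer 0 has at most $Q_0$ *links* $(Y_i,\p_i)$, where

- $Y_i$ is an array of the previous layer, whose thickness is within a factor two of its own;
- $p_i(\omega)=A_i\omega+e_i$ with $A_i\in\mathrm{SL}_6(K)$ and $e_i\in\Omega$.

The entries at $\omega$ are arbitrary functions of $\omega$ and of the entries of the arrays $Y_i$ at $p_i(\omega)$.

A *legal fault pattern* marks, in each array of thickness $r$, a set of positions of density at most $r/k$. The *ideal* value of an entry is its value in the fault-free run.

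We define *safe* entries by induction on the layer. In layer 0, the entries at unmarked positions are safe. In a later layer, an entry is safe if its position is unmarked and its function returns the ideal value whenever the safe inputs are ideal, regardless of the other inputs. This definition lets an unsafe entry show different values to different readers, which we will need.

**Definition 3.** An array of thickness one *$(\zeta,\rho)$-represents* $P$ if its ideal value at $(z,u)$ is $P(z)$, and its unsafe positions lie in $(Z\times K^3)\cup R$ for some $Z\subset K^3$ and $R\subset\Omega$ with $\mu(Z)\le\zeta$ and $\mu(R)\le\rho$.

**Repair by Coset Sums.** Fix a basis $v_1,\dots,v_{3\ell}$ of $F$ over $\mathbb F_2$. Let $V$ be the span of the first $2\ell$ vectors, and $V'$ the span of the rest. For $t\in F$, write $\omega^t=(z+tu,u)$. The *orbit* of $\omega$ is $\{\omega^t:t\in V\}$, and its *line* is $\{\omega^t:t\in F\}$. When $u\ne0$, a line consists of $\sigma$ orbits of size $\sigma^2$.

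Since $\sigma^2\ll k\ll q$, a typical line may contain many faults, while a typical orbit contains none. The sums of $P$ over the orbits of a line form a short Reed–Solomon codeword. We decode that word instead of the whole line.

> **Algorithm 1 (Repair).** *Input:* an array $Y$ representing $P$, where $\deg P\le q/2$.
>
> 1. **Sum.** Start with $S_0=Y$ and $T_0=0$. For $j=1,\dots,2\ell$, set
> $$S_j(\omega)=S_{j-1}(\omega)+S_{j-1}(\omega^{v_j}),\qquad T_j(\omega)=T_{j-1}(\omega)+S_{j-1}(\omega^{v_j}).$$
> Let $S=S_{2\ell}$ and $T=T_{2\ell}$. Copy $T$ forward in its own array until Step 4.
> 2. **Decode.** For $j=2\ell+1,\dots,3\ell$, concatenate the entries at $\omega$ and $\omega^{v_j}$, starting from $S$. Position $\omega$ then holds $(S(\omega^t))_{t\in V'}$. In one layer, replace this word by a nearest codeword. In $\ell$ more layers, halve the thickness repeatedly and keep the entry for $t=0$.
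> 3. **Vote within orbits.** For $j=1,\dots,\ell$, replace the entry at $\omega$ by a vote over the four positions $\omega^t$ with $t\in\mathrm{span}(v_{2j-1},v_{2j})$.
> 4. **Add** $T(\omega)$ to the entry at $\omega$.
> 5. **Vote across directions.** For $\log k$ layers, replace the entry at $(z,u)$ by a vote over $(z,\gamma u)$, $\gamma\in\Gamma_3$.

**Lemma 6.** *Algorithm 1 is an array circuit of depth $O(\log h)$. Suppose its input $(\zeta,\rho)$-represents $P$, with $\deg P\le q/2$ and $\zeta,\rho\le3h^4/k$. Under any legal fault pattern, its output $(\zeta',\rho')$-represents $P$, where*
$$\zeta'=O\Big(\rho+\frac{\log h}{k}\Big),\qquad\rho'=O\Big(\frac1k\Big).$$

Here $\zeta'$ does not depend on $\zeta$, and $\rho'$ depends on neither input parameter. Errors therefore do not accumulate over time.

**Lemma 7.** *There is an array circuit of depth $L\cdot\mathrm{polylog}(W)$ with the following properties. Layer 0 is the array $(z,u)\mapsto P_x(z)$, where $P_x$ extends the padded input. Under any legal fault pattern, the last layer $(h^3/k,h/k)$-represents the constant $f(x)$.*

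**Packing into Cells.** We next raise the tolerated rate to a constant. Write $K=\mathbb F_2[\theta]$, and let $\mathbf e_1,\dots,\mathbf e_6$ be the standard basis of $\Omega=K^6$. Let $U_\kappa$ be the $\mathbb F_2$-span of the first $\kappa$ terms of
$$\mathbf e_1,\dots,\mathbf e_6,\ \theta\mathbf e_1,\dots,\theta\mathbf e_6,\ \theta^2\mathbf e_1,\dots$$
Since $|K|\ge k$, we have $|U_\kappa|=2^\kappa$ for $\kappa\le\log k$.

We keep one copy of each array for every $g\in G=\mathrm{SL}_6(K)$. If the array has thickness $r$, copy $g$ is cut along the cosets of $gU_\kappa$, where $2^\kappa=k/r$. Each piece is a *cell*, and holds exactly $b$ bits. The cells of all copies of one array form a *bank*.

The reason for this choice is that a matrix whose entries are low-degree polynomials in $\theta$ barely moves $U_\kappa$, although such matrices generate an expander on $G$.

In a *cell circuit*, each cell is an arbitrary function of some cells in the previous layer. A *broken* cell may show an arbitrary $b$-bit word to each of its readers.

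**Lemma 8.** *There is an absolute constant $Q$, and a cell circuit of depth $L\cdot\mathrm{polylog}(W)$, with the following properties. Each layer has at most two banks of $W^{O(1)}$ cells, and each cell reads at most $Q$ cells. Layer 0 holds the packed copies of $(z,u)\mapsto P_x(z)$. If at most a $2^{-12}$ fraction of each bank is broken, then at least $2/3$ of the cells in the last layer are unbroken and hold $(f(x),0,\dots,0)$.*

**From Cells to Neurons.** A *table* with index set $I$ consists of $|I|$ blocks of neurons of equal size, all in one layer. The neurons of a block have the same weights. The value of the table at $i$ is the average output of block $i$, which the next layer can read as a linear function.

A cell with content $x$ is stored as a table close to $\mathrm{Had}(x)$. A broken cell may be far from every codeword, and we must keep it from destroying the cells that read it.

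**Lemma 9.** *For every $Q$ there are constants $\eta\in(0,1/100]$, $\alpha_0>0$ and $D_0$ such that the following holds. For every $\phi:(\mathbb F_2^b)^Q\to\mathbb F_2^b$ and every $n_0\ge2^{D_0b}$, there is a threshold module with $D_0$ layers of $n_0$ neurons that reads tables $y_1,\dots,y_Q\in[-1,1]^{\mathbb F_2^b}$. If each of its layers has at most $\alpha_0n_0$ faults, then its output table is within $\eta$ of $\mathrm{Had}(\phi(x_1,\dots,x_Q))$ for some words $x_1,\dots,x_Q$. Whenever $y_j$ is within $\eta$ of a Hadamard codeword, $x_j$ is the word that this codeword encodes.*

Theorem 4 follows by substituting these modules into Lemma 8.

**Two Consequences.** In von Neumann's model the inputs are reliable and can be wired to any layer. Under that convention the encoder can be removed.

**Corollary 10.** *Suppose that every neuron may also read the raw input $x$. Then Theorem 4 holds with no encoder, and with depth $O((n+L)\log^CW)$.*

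The first part of the construction alone gives a result for sparse circuits.

**Corollary 11.** *For $f$ as in Theorem 4, there are an encoder independent of $f$ and a layered Boolean circuit of fan-in two, width $N=W^{O(1)}$ and depth $L\cdot\mathrm{polylog}(W)$, with the following property. If at most $N/\mathrm{polylog}(W)$ gates in each layer are corrupted, then at least $99\%$ of the last layer outputs $f(x)$.*

## 4 Conclusion and Open Problems

Any threshold network can be made exactly immune to a constant fraction of Byzantine neurons in every layer, at polynomial width and polylogarithmic depth overhead. Three questions remain.

First, we do not know whether width $O(s)+W^{1+o(1)}$ is possible, or what the largest tolerable fraction is. Second, Lemma 9 uses neurons of large fan-in, so a constant fraction for bounded fan-in is not settled here. Third, our weights are constructed from a given network. It would be interesting to know whether comparable robustness can be reached by training.

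## A Proofs

### A.1 Proof of Lemma 2

(a) The fraction of a point's neighbors that lie in $S$ has mean $p\le1/4$ and variance at most $\lambda^2p$. Apply Chebyshev's inequality with deviation $1/4$.

(b) Let $g=\beta-\Pr[B]$ and $v=\mathbb E\,g(X_1)^2$. For $i\ne j$ we have $\mathbb E\,g(X_i)g(X_j)\le0$. Also $v=\mathbb E[\mathbf 1_B\,g(X_i)]$ for every $i$. By Cauchy–Schwarz,
$$v=\mathbb E\Big[\mathbf 1_B\cdot\frac1t\sum_ig(X_i)\Big]\le\sqrt{\Pr[B]\,v/t}.$$
So $v\le\Pr[B]/t$. Apply Chebyshev's inequality with deviation $1/64$. ∎

### A.2 Proof of Proposition 3

Take $x,x'$ that differ only in bit $i$ and have $f(x)\ne f(x')$. If their encodings differ in at most $2s$ places, then some word is within $s$ changes of both. The adversary can present this word on either input and leave all later layers intact. The output is then wrong for one of the two inputs. ∎

### A.3 Proof of Lemma 5

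A threshold function of $W$ bits can be written with integer weights of $O(W\log W)$ bits [Mur71]. It therefore has a fan-in-two circuit of polynomial size and depth $O(\log^2W)$. So $f$ has a layered fan-in-two circuit of depth $O(L\log^2W)$ and width at most $W^c/4$, for an absolute constant $c$.

One step of a shift program can swap any chosen pairs $\{v,v+e\}$. By [Ben64], $2\nu-1$ steps realize any permutation of the state. A permutation followed by one step can duplicate any chosen entries into unused places.

To simulate a circuit layer, use at most $\nu$ such duplication rounds to give each value one copy per outgoing wire. Then permute the state so that the inputs of each gate occupy a pair $\{v,v+e\}$, and evaluate all gates in one step. This takes $O(\nu^2)$ steps per layer. At the end, $\nu$ steps copy the output to every place. ∎

### A.4 Proof of Lemma 6

The maps $\omega\mapsto\omega^t$ and $(z,u)\mapsto(z,\gamma u)$ belong to $\mathrm{SL}_6(K)$. Thickness changes by at most a factor two along each link. So Algorithm 1 is an array circuit, and its depth is $O(\log h)$.

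**Ideal values.** Fix $\omega=(z,u)$ and let $p(t)=P(z+tu)$, a polynomial of degree at most $q/2$. Then
$$S(\omega^t)=\bar p(t):=\sum_{v\in V}p(t+v),\qquad T(\omega)=\sum_{v\in V\setminus\{0\}}p(v).$$
In characteristic two this gives $S(\omega)+T(\omega)=P(z)$.

The polynomial $\Lambda(t)=\prod_{v\in V}(t-v)$ is additive with kernel $V$. The polynomial $\bar p$ is invariant under translation by $V$. Hence $\Lambda$ divides $\bar p-\bar p(0)$, and the quotient is again invariant. By induction on the degree, $\bar p$ is a polynomial in $\Lambda$ of degree at most $q/(2\sigma^2)=\sigma/2$.

Since $\Lambda$ is injective on $V'$, the word $(S(\omega^t))_{t\in V'}$ lies in a fixed Reed–Solomon code of length $\sigma$ and distance at least $\sigma/2$. This is the code used in Step 2. Decoding succeeds whenever fewer than $\sigma/4$ entries are wrong.

The ideal value of $S$ is constant on orbits. So Steps 2 and 3 have ideal output $S(\omega)$, and Steps 4 and 5 have ideal output $P(z)$.

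**Bad orbits.** Let $Z$ and $R$ describe the unsafe positions of the input. Let $\Phi_1$ be the union of $R$ and the marked positions of all arrays of thickness one in Steps 1–4. Then
$$\mu(\Phi_1)\le\rho+O(\ell/k).$$

Let $\Phi_2$ be the set of positions whose output in Step 2 depends on a position marked during that step. The output at one position depends on at most $\sigma/2^j$ positions of the concatenation array of thickness $2^j$, whose marked density is at most $2^j/k$. It depends on one position in each of the $\ell+1$ later arrays. Each map $\omega\mapsto\omega^t$ is a bijection, so
$$\mu(\Phi_2)=O(\ell\sigma/k).$$

Among the positions with $u\ne0$, define three sets.

- $B_1$ is the union of the orbits that meet $\Phi_1$. Its density is at most $\sigma^2\mu(\Phi_1)$.
- $B_2$ is the union of the lines with at least $\sigma/16$ orbits in $B_1$. Its density is at most $16\mu(B_1)$.
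- $B_3$ is the union of the orbits with at least $\sigma$ positions in $\Phi_2$. Its density is at most $\sigma\mu(\Phi_2)$.

Let $B=B_1\cup B_2\cup B_3\cup\{u=0\}$. This is a union of orbits, and
$$\mu(B)=O\big(\sigma^2(\rho+\ell/k)\big)=O(1/h).\tag{A.1}$$

**Safety after Step 4.** Suppose that $\omega=(z,u)\notin B$ and that

1. no point $z+tu$ with $t\in V\setminus\{0\}$ lies in $Z$;
2. at most $\sigma/16$ of the points $z+tu$ with $t\in F\setminus\{0\}$ lie in $Z$.

We claim that the output of Step 4 at $\omega$ is safe.

An entry of $S$ depends only on positions in its own orbit. It is therefore safe unless that orbit lies in $B_1$ or meets $Z\times K^3$. On the line of $\omega$, at most $\sigma/16+\sigma/16+1<\sigma/4$ orbits are of these kinds. Each word in Step 2 takes one entry from every orbit of the line. So the output of Step 2 is safe at every position of the line outside $\Phi_2$. In particular, it is unsafe at fewer than $\sigma$ positions in the orbit of $\omega$.

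The output of Step 3 at $\omega$ is the root of a four-ary voting tree of depth $\ell$. The leaves are the $\sigma^2$ distinct positions of the orbit, and no vote in the tree is at a marked position. An unsafe vote needs at least two unsafe arguments. So an unsafe root would need $2^\ell=\sigma$ unsafe leaves, and the root is safe.

Finally, $T(\omega)$ uses the input only at $\omega^t$ with $t\in V\setminus\{0\}$, and is computed inside the orbit. It is safe by condition 1 and because $\omega\notin B_1$. This proves the claim.

**Counting.** Fix any $z$ and let $u$ be uniform. For each $t\ne0$, the point $z+tu$ is uniform. By a union bound and Markov's inequality, condition 1 or 2 fails with probability at most
$$\sigma^2\zeta+\frac{q\zeta}{\sigma/16}=17\sigma^2\zeta\le\frac{51}{h}\le\frac1{32}.$$

Now let $(z,u)$ be uniform. The points $z+tu$, $t\in V$, are pairwise independent. Since $B$ is a union of orbits,
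$$\Pr[B\mid z+tu=z']=\Pr_u[(z',u)\in B]$$
for every $t\in V$. By Lemma 2(b) and (A.1), the set $Z_1$ of points $z'$ for which this exceeds $1/32$ has density $O(\rho+\ell/k)$.

Thus, for $z\notin Z_1$, at most a $1/16$ fraction of all directions is unsafe after Step 4. This is at most a $1/8$ fraction of the nonzero directions.

**Step 5.** Among the positions $(z,u)$ with $u\ne0$, let $\psi_j(z)$ be the marked fraction in the $j$th layer of this step, and $p_j(z)$ the unsafe fraction. Then $\mathbb E_z\psi_j(z)\le2/k$. Let $Z_2$ be the set of $z$ with $\psi_j(z)>1/8$ for some $j$. By Markov's inequality, $\mu(Z_2)=O(\log k/k)$.

For $z\notin Z_1\cup Z_2$, Lemma 2(a) with $\lambda=1/6$ gives, by induction,
$$p_j(z)\le\tfrac12p_{j-1}(z)+\psi_j(z)\le\tfrac14 .$$
Unroll this over the $\log k$ layers and average over $z$. The unsafe output positions with $z\notin Z_1\cup Z_2$ and $u\ne0$ have density $O(1/k)$. The positions with $u=0$ have density at most $1/k$. Taking $Z_1\cup Z_2$ as the new set $Z$ completes the proof. ∎

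### A.5 Proof of Lemma 7

We simulate the program of Lemma 5 on $H^m$, with $\nu=m\log h=O(\log W)$. Write each Boolean function $g_v$ of a step as a multilinear polynomial over $\mathbb F_2$. Let $a_0,\dots,a_3$ be the extensions of its four coefficients, viewed as functions of $v$. We perform $m+1$ *updates* for this step.

The first update replaces $P$ by
$$a_0(z)+a_1(z)P(z)+a_2(z)P(z+e)+a_3(z)P(z)P(z+e).$$
This takes one layer. The result agrees with the new state on $H^m$, and has degree less than $3h$ in each variable.

Then, for $i=1,\dots,m$, we reduce the current polynomial modulo $\prod_{a\in H}(z_i-a)$. This preserves its values on $H^m$, lowers its degree in $z_i$ below $h$, and raises no other degree.

To compute this reduction, fix $3h$ distinct shifts parallel to the $i$th axis of $F^m$. The values at these shifts of $z$ determine the restriction of the polynomial to the axis-parallel line through $z$. The reduced value at $z$ is therefore a linear combination of them, with coefficients that depend only on $z$. We add the terms one at a time in $O(h)$ layers. One array holds the running sum, and the other carries a copy of the input. After all $m$ reductions we have the extension of the new state.

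We run Algorithm 1 after every update. By (3.1), all polynomials involved have degree at most $q/2$.

Suppose the input of an update is an $(h^3/k,h/k)$-representation. In each of the $O(h)$ arrays of the update, the output at $(z,u)$ depends on only $O(h)$ fixed shifts of $(z,u)$. In the input array it depends on at most $3h$ shifts. These shifts change $z$ alone. So the output is a $(3h^4/k,\,O(h^2/k))$-representation.

Lemma 6 turns this into an $(O(h^2/k),\,O(1/k))$-representation. For $h_0$ large enough, this is again an $(h^3/k,h/k)$-representation. Layer 0 is a $(0,1/k)$-representation, so the invariant holds throughout.

The final state is constant, and so is its extension. Each program step uses $O(mh)$ layers, which gives the depth bound. ∎

### A.6 Proof of Lemma 8

**Construction.** Let $\Gamma$ be given by Fact 1 for $d=6$ and $\lambda^2=1/(32Q_0)$. Its entries have degree at most some absolute constant $c_0$. With $c_1=6(c_0+1)$, we have
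$$\gamma U_\kappa\subset U_{\kappa+c_1}\quad\text{for all }\gamma\in\Gamma\text{ and all }\kappa.\tag{A.2}$$

Take the array circuit of Lemma 7. Copy $g$ of an array computes its entries at $\omega$ as follows. For each link $(Y,\ \omega\mapsto A\omega+e)$, it reads position $A\omega+e$ in the copies $Ag\gamma$ of $Y$, for all $\gamma\in\Gamma$. It takes a vote on each entry, and applies the original function to the results.

**Fan-in.** The positions of a cell form a coset of $gU_\kappa$. A link maps them to a coset of $AgU_\kappa$. Put $g'=Ag\gamma$. By (A.2),
$$AgU_\kappa=g'\gamma^{-1}U_\kappa\subset g'U_{\kappa+c_1}.$$
The cells in copy $g'$ of $Y$ are cosets of $g'U_{\kappa'}$, where $|\kappa'-\kappa|\le1$. So the required positions lie in at most $2^{c_1+1}$ of them. We may take $Q=Q_0|\Gamma|2^{c_1+1}$. A bank has at most $|G||\Omega|=W^{O(1)}$ cells.

**Broken cells give a legal fault pattern.** Mark a position of an array if more than a $1/32$ fraction of its copies lie in broken cells.

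Choose $g\in G$ and $v\in\Omega$ uniformly. Then $(g,\,v+gU_\kappa)$ is a uniform cell of the bank. Let $B$ be the event that it is broken, so $\Pr[B]\le2^{-12}$. Consider the points $v+g\xi$ for $\xi\in U_\kappa$. Since $G$ is transitive on nonzero vectors, each pair of them is a uniform distinct pair. Conditioned on $v+g\xi=\omega$, the element $g$ is still uniform. So the conditional probability of $B$ is the fraction of broken copies of $\omega$.

By Lemma 2(b), the marked density is at most $2^{-\kappa}=r/k$. The pattern is legal, and we define safe entries with respect to it.

**Safe entries are correct in most copies.** Call a copy of a position *bad* if its cell is broken, or if some safe entry at that position differs from its ideal value in this copy. We claim that at most a $1/16$ fraction of the copies of any unmarked position is bad.

In layer 0 this holds by the definition of marking. Consider an unmarked position $\omega$ in a later layer, and one of its links. If the linked position is marked, it has no safe entries. Otherwise its bad copies have density at most $1/16$, by induction.

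In the latter case, apply Lemma 2(a), noting that $g\mapsto Ag$ is a bijection. For all but a $\lambda^2$ fraction of $g$, fewer than half of the copies $Ag\gamma$ are bad. For such $g$, the votes return the ideal values of all safe entries at the linked position simultaneously.

If this holds for every link and the cell is unbroken, then all safe entries at $\omega$ are ideal in copy $g$, by the definition of safety. The bad fraction is therefore at most $1/32+Q_0\lambda^2=1/16$, as claimed.

**Output.** By Lemma 7, at most a $1/16$ fraction of the positions of the last array is unsafe. So at most a $1/8$ fraction of the pairs (copy, position) is unsafe or bad. By Markov's inequality, at least $3/4$ of the cells are unbroken and hold $f(x)$ in more than half of their entries.

Add one more bank. Each of its cells reads one cell of the last array, takes a vote over that cell's entries, and holds $(1,0,\dots,0)$ if the result is 1 and the zero word otherwise. At least a fraction $3/4-2^{-12}\ge2/3$ of the new cells are unbroken and correct. ∎

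### A.7 Proof of Lemma 9

In this proof, constants in $O(\cdot)$ depend only on $Q$. The module has $O(1)$ layers, with $O(1)$ tables per layer and at most $2^{2(Q+1)b}$ indices per table. For $D_0$ large enough, each table can be given $\Omega(n_0)$ neurons. Unused neurons are constant and are never read. The faults in a layer then move each table by distance $O(\alpha_0)$.

**Elementary operations.** We copy a value $y$ by $\mathrm{sign}(y)$. We multiply two values $y,y'\in\{\pm1\}$ in two layers:
$$yy'=\mathrm{sign}\big(\mathrm{sign}(y+y'-1)+\mathrm{sign}(-y-y'-1)+1\big).$$

Each of these gates has weights $\pm1$ on at most two table values. On inputs in $\{\pm1\}$, its argument has absolute value at least 1. Its output thus changes only if the total change of its inputs is at least 1, and then it changes by 2.

Consequently, in a product of $O(1)$ values, the error is at most a constant times the errors of the factors plus the faulty fractions of the blocks used. This holds separately at each index. Tables needed later are carried forward by copying.

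Let $\tau>0$ be a constant that we fix at the end.

**Step 1: commit.** Compute $w_j(a)=\mathrm{sign}(y_j(a))$. We write $w_j$ for this $\pm1$-valued function before any faults are applied. The stored table and its later copies are within $O(\alpha_0)$ of $w_j$. If $y_j$ is within $\eta$ of $\mathrm{Had}(x_j)$, then $w_j$ is within $2\eta$ of it.

**Step 2: test.** Compute a table for $w_j(a)w_j(a')w_j(a+a')$. Let $1-2\varepsilon_j$ be the average of this function, and $1-2\hat\varepsilon_j$ the average of the stored table. Then $|\hat\varepsilon_j-\varepsilon_j|=O(\alpha_0)$.

Compute the one-entry table $c_j=\mathrm{sign}(\tau-\hat\varepsilon_j)$. All its non-faulty neurons agree, because they read the same layer with the same weights. Then compute
$$\tilde w_j(a)=\mathrm{sign}\big(w_j(a)-c_j+1\big).$$
This is a gate of the elementary kind. The resulting table is within $O(\alpha_0)$ of $w_j$ if $c_j=1$, and within $O(\alpha_0)$ of $\mathrm{Had}(0)$ if $c_j=-1$.

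Fourier expansion and Parseval's identity give [BCH+96]
$$1-2\varepsilon_j=\sum_x\widehat{w_j}(x)^3\le\max_x\widehat{w_j}(x).$$
So $w_j$ is within $\varepsilon_j$ of a Hadamard codeword. In both cases, therefore, $\tilde w_j$ is within $\tau+O(\alpha_0)$ of $\mathrm{Had}(x_j)$ for some $x_j$.

If $y_j$ was within $\eta$ of a codeword, then $\varepsilon_j\le6\eta$. Provided that
$$6\eta+O(\alpha_0)\le\tau,\tag{A.3}$$
we get $c_j=1$, and we may take $x_j$ to be the word encoded by that codeword.

**Step 3: merge.** Compute $\prod_j\tilde w_j(a_j)$ as a table indexed by $(a_1,\dots,a_Q,a_0)\in\mathbb F_2^{b'}$, where $b'=(Q+1)b$. With $\mathbf x=(x_1,\dots,x_Q)$, this table $y$ is within $\delta=O(\tau+\alpha_0)$ of $\mathrm{Had}(\mathbf x,0)$.

**Step 4: look up.** The map $\Pi(\mathbf x,x_0)=(\mathbf x,\ x_0+\phi(\mathbf x))$ is a permutation of $\mathbb F_2^{b'}$. Hence the matrix
$$\mathbf M=2^{-b'}\sum_{\xi\in\mathbb F_2^{b'}}\mathrm{Had}(\Pi(\xi))\,\mathrm{Had}(\xi)^{\mathsf T}$$
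is orthogonal, and it sends $\mathrm{Had}(\xi)$ to $\mathrm{Had}(\Pi(\xi))$. In one layer, compute $y'=\mathrm{sign}(\mathbf My)$.

The mean squared difference between $y$ and $\mathrm{Had}(\mathbf x,0)$ is at most $4\delta$, and $\mathbf M$ preserves it. A wrong sign requires a difference of at least 1. So the stored table $y'$ is within $O(\tau+\alpha_0)$ of $\mathrm{Had}(\mathbf x,\phi(\mathbf x))$.

**Step 5: extract.** For $a_0\in\mathbb F_2^b$ and $a\in\mathbb F_2^{b'}$, compute
$$y''(a_0,a)=y'(a)\,y'\big(a+(0,a_0)\big).$$
Without errors, this equals $\mathrm{Had}(\phi(\mathbf x))(a_0)$ for every $a$. The output table is $a_0\mapsto\mathrm{sign}(\mathbb E_a\,y''(a_0,a))$.

For each fixed $a_0$, both arguments of $y'$ are uniform when $a$ is uniform. So row $a_0$ of $y''$ is within
$$O(\tau+\alpha_0)+O(\psi(a_0))$$
of its correct constant value. Here $\psi(a_0)$ is the sum of the faulty fractions in row $a_0$ of the tables of this step, and $\mathbb E\,\psi(a_0)=O(\alpha_0)$.

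Fix $\tau$ so that the first term is at most $1/4$ whenever $\alpha_0\le\tau$. A wrong output requires row distance at least $1/2$, and hence $\psi(a_0)=\Omega(1)$. By Markov's inequality, the output table is within $O(\alpha_0)$ of $\mathrm{Had}(\phi(\mathbf x))$. This remains true if we pad the depth to $D_0$ by copying.

Finally, set $\eta=\min(\tau/12,\,1/100)$. Choose $\alpha_0\le\tau$ small enough that (A.3) holds and the output distance is at most $\eta$. ∎

### A.8 Proof of Theorem 4

Take the cell circuit of Lemma 8. In a bank of $M$ cells, replace each cell by the module of Lemma 9 with $n_0=\lfloor N/(2M)\rfloor$. We have $M=W^{O(1)}$ and $b=O(\log W)$. So for $C$ large enough, $n_0\ge2^{D_0b}$ and $n_0\ge N/(4M)$. The width is at most $N$, and the depth is $L\cdot\mathrm{polylog}(W)$.

For each cell of layer 0, the encoder writes the Hadamard codeword of its content in a table that uses at least half of its $n_0$ neurons. Unused coordinates are set to 1. The content is $\mathbb F_2$-linear in $x$, so every coordinate of the encoder is a parity of input bits. The encoder does not depend on $f$. We may assume that $\alpha_0\le\eta/2$.

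Call a cell broken if some layer of its module has more than $\alpha_0n_0$ faults. For a cell of layer 0, we count the faults among its own $n_0$ neurons. The number of broken cells in a bank is at most
$$\frac{D_0\,\alpha N}{\alpha_0n_0}\le\frac{4D_0\alpha}{\alpha_0}M.$$
This equals $2^{-12}M$ for the absolute constant $\alpha=2^{-14}\alpha_0/D_0$.

By Lemma 9 and induction on the layer, the output table of every unbroken cell is within $\eta$ of the codeword of some word, which we call its content. Beyond layer 0, this content is the cell's function applied to the contents of its unbroken inputs and to some words in place of its broken inputs. The contents thus form a run of the cell circuit with these broken cells, and Lemma 8 applies.

Append a last layer. Each of its neurons outputs the sign of the average of $y(a)$, taken over all final tables $y$ and all indices $a$ with first coordinate 1. For at least $2/3$ of the tables, the average over these indices, multiplied by $(-1)^{f(x)}$, is at least $1-4\eta$. For the remaining tables it is at least $-1$. Since $\frac23(1-4\eta)-\frac13>0$, every non-faulty output neuron returns $(-1)^{f(x)}$. ∎

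### A.9 Proof of Corollary 10

Start from the encoding of the zero input. It is a constant vector, which neurons with zero weights can produce.

In Lemma 7, prepend $n$ updates, each followed by a repair. Update $i$ adds $x_iI_i(z)$ to the current polynomial, where $I_i$ extends the indicator of the place reserved for bit $i$. It takes one layer and uses no shifts, so the invariant of Appendix A.5 is maintained. After these updates the polynomial is $P_x$.

For fixed $x$, the proof of Lemma 8 is unchanged. The cells of update $i$ need $x_i$ as one more argument. Supply it to Lemma 9 as the table $\mathrm{Had}(x_i,0,\dots,0)$. Each entry of this table is an affine function of $x_i$, so a neuron can read it directly. The proof of Theorem 4 then applies with $Q+1$ in place of $Q$. ∎

### A.10 Proof of Corollary 11

Each position in Lemma 7 performs field arithmetic, a vote, or Reed–Solomon decoding of length $\sigma$. Only decoding from fewer than $\sigma/4$ errors is used, and the Berlekamp–Welch algorithm does this in polynomial time. So each position can be implemented by its own layered fan-in-two circuit, padded to a common width and depth $p=\mathrm{polylog}(W)$. The total width is $N=2p|\Omega|$.

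Mark a position if its circuit contains a faulty gate. If each Boolean layer has at most $|\Omega|/(pk)=N/(2p^2k)$ faults, then the marked density in every array is at most $1/k$. The pattern is legal, and all safe entries take their ideal values.

In a last layer, let $2p$ gates copy the output bit of each position. By Lemma 7, the fraction of wrong outputs is $O(h^3/k)$, which is below $1/100$ for $h_0$ large enough. ∎
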